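# A Short Proof of the Interpolation Theorem for Depth-3 Circuits with Two Multiplication Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of learning a sum of two products of linear functions, over a finite field $\mathbb F$, from its values. Shpilka solved it in quasi-polynomial time, in the following sense, where $d$ is the degree of the circuit.

1. **High rank:** If the polynomial has rank $\Omega(\log^2 d)$, then its circuit is unique and can be found.
2. **Low rank:** If the rank is $O(\log^2 d)$, then the polynomial can be written as the product of its linear factors and a polynomial in few linear functions.

We give a short, self-contained proof of this theorem for every finite field. It uses no lower bound for locally decodable codes, no rank bound for depth-3 identities and no multivariate factoring algorithm. Both the recovery of the circuit and its uniqueness come from one halving argument, which reconstructs a small multiset of vectors from its coordinate projections.

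## 1 Introduction

Suppose that a black box evaluates a polynomial $f=M_1+M_2$ in $n$ variables, where each $M_i$ is a product of at most $d$ linear functions. Such an expression is called a $\Sigma\Pi\Sigma(2)$ circuit. The task is to query the box and produce a short description of $f$, preferably the circuit itself. The main theorem of Shpilka [Shp09, Theorem 2] achieves this over finite fields in quasi-polynomial time. Our purpose is to prove that theorem from first principles. Apart from linear algebra, interpolation and unique factorization, we use only the Schwartz–Zippel lemma.

### 1.1 Interpolation of depth-3 circuits

The proof in [Shp09] relies on three substantial results:

- the exponential lower bound for linear 2-query locally decodable codes [GKST06, DS06], to glue a gate together from its restrictions to hyperplanes;
- the rank bound of Dvir and Shpilka for identities with four gates [DS06], to prove uniqueness;
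- black-box factoring [KT90].

Later work made the theorem more general and the algorithm faster. Karnin and Shpilka [KS09] gave a deterministic algorithm for any constant number of gates, with a generalized circuit as output. Sinha treated two gates in characteristic zero [Sin16] and over finite fields [Sin22]. The latter algorithm runs in time $\mathrm{poly}(n,d,\log|\mathbb F|)$ when the rank is $\Omega(\log^3 d)$. It keeps the gluing procedure of [Shp09], and adds a Sylvester–Gallai type theorem and an analysis of the codimension-2 subspaces on which the polynomial vanishes. Vanishing subspaces also underlie the recent algorithms for three gates over $\mathbb R$ and $\mathbb C$ [SS25], and for constantly many gates over these fields and in large characteristic [SSV25].

Our contribution is a simpler proof. We do not match the running time of [Sin22], and we do not treat the separate theorem of [Shp09] on multilinear circuits.

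### 1.2 Definitions and statement of the theorem

A *linear function* is a polynomial of degree exactly one, and a *form* is a homogeneous linear function. Fix $d$. A *product* is a nonzero constant times at most $d$ linear functions, which we call its *factors*.

A *circuit* is a sum $M_1+M_2$ of two products, its *gates*. Two circuits are the same if they have the same unordered pair of gates, as polynomials. We always write a circuit as

$$M_1+M_2=G\cdot(A+B),\qquad G=\gcd(M_1,M_2),\quad M_1=GA,\quad M_2=GB,$$

so that $A$ and $B$ are coprime. The *rank* of the circuit is the dimension of the span of the factors of $AB$. The least rank of a circuit over $\mathbb F$ that computes $f$ is denoted $\mathrm{rank}(f)$.

For $f\neq0$, let $\mathrm{Lin}(f)$ be the product of the linear factors of $f$ over $\mathbb F$, with multiplicities, and let $\mathrm{sim}(f)=f/\mathrm{Lin}(f)$. The case $f=0$ is detected by an identity test, and we ignore it. Throughout,

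$$t=\lfloor\log_2 d\rfloor+3,\qquad R=2t^2,\qquad N=\max(n,d,2).$$

**Theorem 1** ([Shp09, Theorem 2], with explicit parameters). *Let $f\ne0$ be an $n$-variate polynomial computed by a circuit over a finite field $\mathbb F$. There is a randomized algorithm that, given $n$, $d$ and a black box for $f$, runs in time $(nd|\mathbb F|)^{O(t^3)}$ and, with probability $1-O(N^{-3})$, behaves as follows.*

1. *If $\mathrm{rank}(f)\ge R$, it outputs the circuit of $f$, which is unique.*
2. *If $\mathrm{rank}(f)\le R$, it outputs $\mathrm{Lin}(f)$, a polynomial $Q$ and linear functions $L_1,\dots,L_k$, with $k\le \mathrm{rank}(f)$, such that $f=\mathrm{Lin}(f)\cdot Q(L_1,\dots,L_k)$.*

*The output is over $\mathbb F$. The queries are over $\mathbb F$ if $|\mathbb F|\ge N^5$, and otherwise over an extension of size at most $N^{10}$.*

The constant in $R$ is immaterial. In item 2, any constant multiple of $R$ works equally well. In item 1, one further paragraph lowers the threshold to $10t$ (Appendix B).

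### 1.3 Our techniques

We keep the division by rank from [Shp09], and also its plan for the high rank case: pass to a random subspace, guess $t$ factors of one gate, and recover the other gate from its restrictions to the corresponding hyperplanes. The simplifications are the following.

**Gluing.** To recover a multiset from its projections, slice it according to one coordinate. Every slice except the largest is at most half of the multiset, and is found recursively. The largest is found by subtraction. This replaces both the gluing algorithm of [Shp09] and its analysis through codes. That the projections *determine* the multiset is known from algebraic statistics [Kah10, Theorem 5]; the halving argument also computes it.

**Uniqueness.** The same lemma proves that the circuit is unique. As in the induction of [DS06], we restrict to hyperplanes that kill a gate and add up the small spaces that result. Here that takes half a page. Saxena and Seshadhri [SS11] were earlier in replacing codes by a doubling argument in the setting of rank bounds.

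**Lifting.** We never match linear functions between different subspaces. To evaluate a gate at a point, we add that point to the subspace and solve the small problem again. This device goes back to Kaltofen and Trager [KT90], and related ones appear in later reconstruction algorithms such as [BSV21].

**Low rank.** Here we need no random subspace and no lifting. A greedy search finds the directions along which $\mathrm{sim}(f)$ is constant. These directions also appear in [Shp09, Lemma 18], and in large characteristic they can be computed from derivatives [Car06, Kay11].

### 1.4 Organization

Section 2 fixes conventions. Section 3 proves the gluing lemma and uniqueness, and Section 4 gives the algorithms. Appendix A contains a routine procedure for finding linear factors. Appendix B, which is not needed for Theorem 1, lowers the threshold.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ for the standard basis. For nonzero polynomials, $P\sim P'$ means that $P$ is a scalar multiple of $P'$. The restriction $P|_{\ell=0}$ is the residue of $P$ modulo the form $\ell$. It lies in a polynomial ring with one variable fewer.

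Let $\mathbb K$ be the smallest extension of $\mathbb F$ with at least $N^5$ elements. All queries and random choices are over $\mathbb K$.

By the Schwartz–Zippel lemma [Sch80, Zip79], a nonzero polynomial of degree $m$ vanishes at a uniformly random point with probability at most $m/|\mathbb K|$. This lets us test identities of degree at most $d$ between black boxes. In an algorithm that makes at most $T$ such tests we repeat each $O(\log(TN))$ times, so that all are correct except with probability $N^{-3}$. From now on we assume that they are.

The next lemma is a weak form of black-box factoring. Appendix A proves it directly.

**Lemma 2.** *Given a black box for a nonzero $h\in\mathbb F[x_1,\dots,x_n]$ of degree at most $d$, one can compute the linear factors of $h$ with their multiplicities, and a black box for $\mathrm{sim}(h)$. The time is $\mathrm{poly}(n,d,|\mathbb K|)$ and the failure probability is $O(d^2/|\mathbb K|)$.*

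## 3 Products of linear forms

In this section all polynomials lie in $\mathbb K[x_1,\dots,x_s]$, and the factors of every product are forms.

### 3.1 Gluing

Let $\pi_i:\mathbb K^s\to\mathbb K^s$ set the $i$-th coordinate to zero. Sizes and images of multisets are taken with multiplicity.

**Lemma 3.** *Let $\emptyset\ne I\subseteq[s]$, and let $S$ be a multiset of fewer than $2^{|I|-1}$ vectors in $\mathbb K^s$. Then $S$ can be computed in polynomial time from the multisets $\pi_i(S)$, $i\in I$.*

*Proof.* Any one projection shows whether $S$ is empty. Suppose it is not, so that $|I|\ge2$. Fix $j\in I$, and let the slice $S_c$ consist of the vectors of $S$ whose $j$-th coordinate is $c$. For $i\in I\setminus\{j\}$ the map $\pi_i$ preserves this coordinate, so $\pi_i(S_c)$ can be read off $\pi_i(S)$. In particular, we know the sizes of the slices.

Let $S_b$ be a largest slice. Every other slice has size at most $|S|/2<2^{|I|-2}$, and we compute it recursively using $I\setminus\{j\}$. Removing the images of these slices from $\pi_j(S)$ leaves $\pi_j(S_b)$. Writing $b$ in the $j$-th coordinate gives $S_b$.

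The recursion has depth at most $|I|$, with at most $|S|$ nonempty slices at each depth. ∎

**Lemma 4** (Gluing). *Let $\ell_1,\dots,\ell_t$ be linearly independent forms, none of which divides the product $M$. Given the factors of each $M|_{\ell_i=0}$, up to scalars, one can compute the factors of $M$, up to scalars, in polynomial time. In particular, if $M'$ is a product and $M'|_{\ell_i=0}\sim M|_{\ell_i=0}$ for all $i$, then $M'\sim M$.*

*Proof.* Change coordinates so that $\ell_i=x_i$, and identify forms with their coefficient vectors. For $j\in[s]$, let $S$ be the multiset of factors of $M$ that involve $x_j$, scaled so that $x_j$ has coefficient 1. For $i\in I=[t]\setminus\{j\}$, unique factorization shows that the factors of $M|_{x_i=0}$ that involve $x_j$, scaled in the same way, form the multiset $\pi_i(S)$. Since $|S|\le d<2^{t-2}\le 2^{|I|-1}$, Lemma 3 recovers $S$. As $j$ ranges over $[s]$ we obtain every factor of $M$ with its multiplicity. ∎

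We draw two consequences. The first says that $t$ factors of one gate reveal the other gate. These factors may also divide $G$, so, as in [Sin22], we first divide them out.

**Corollary 5.** *Let $h=G(A+B)$ be a circuit, and let $\ell_1,\dots,\ell_t$ be linearly independent factors of $A$. Then the gate $GB$ is determined by, and can be computed from, $h$ and $\ell_1,\dots,\ell_t$.*

*Proof.* Let $m_i$ be the multiplicity of $\ell_i$ in $h$, and let $D=\prod_i\ell_i^{m_i}$. The form $\ell_i$ does not divide $B$, so it does not divide $A+B$, and $m_i$ is also its multiplicity in $G$. Thus $M=(G/D)B$ is a product divisible by no $\ell_i$, and

$$M|_{\ell_i=0}=(h/D)|_{\ell_i=0}\qquad\text{for all } i\in[t].$$

Factoring the right-hand sides and applying Lemma 4 gives $M$ up to a scalar. The equation for $i=1$ fixes the scalar, and $GB=DM$. ∎

**Corollary 6.** *Let $A$ and $B$ be coprime products such that $A+B$ is zero or a product. Then the factors of $AB$ span a space of dimension at most $2t-2$.*

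*Proof.* Otherwise one of the two, say $A$, has $t$ independent factors. Modulo each of them, $A+B\equiv B\not\equiv0$. So $A+B$ is a product, and $A+B\sim B$ by Lemma 4. Hence $A\sim B$, which is impossible because $A$ is nonconstant and coprime to $B$. ∎

### 3.2 Uniqueness of high rank circuits

**Theorem 7.** *A polynomial has at most one circuit of rank at least $R$.*

*Proof.* Let $G(A+B)=G'(A'+B')$ be two such circuits. Since $R\ge6t$, we may assume that $A$ has $3t$ independent factors. Each of them divides $A'$, or $B'$, or neither. So $t$ of them, say $\ell_1,\dots,\ell_t$, are of the same kind.

If they divide $A'$, then Corollary 5, applied to both circuits, gives $GB=G'B'$, and the circuits are the same. The case of $B'$ is symmetric. We now assume that no $\ell_i$ divides $A'B'$, and show that the second circuit has rank less than $R$.

Fix $i$, and let $m$ be the multiplicity of $\ell_i$ in $G'$. As $\ell_i\nmid A+B$, we have $\ell_i^m\mid G$. Therefore

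$$(G'/\ell_i^m)\,(A'+B')\equiv (G/\ell_i^m)\,B \pmod{\ell_i}.$$

Modulo $\ell_i$, the first factor on the left is nonzero, and the right side is zero or a product. Hence $(A'+B')|_{\ell_i=0}$ is zero or a product. Write

$$A'|_{\ell_i=0}=H_iA_i,\qquad B'|_{\ell_i=0}=H_iB_i,\tag{1}$$

with $A_i$ and $B_i$ coprime. Then $A_i+B_i$ is also zero or a product. Let $U_i$ be the span of $\ell_i$ and of the forms that restrict to factors of $A_iB_i$. By Corollary 6, $\dim U_i<2t$. So $U=U_1+\dots+U_t$ has dimension less than $2t^2=R$.

Let $A^*$ and $B^*$ be the products of those factors of $A'$ and of $B'$, respectively, that lie outside $U$. Since $\ell_i\in U$, a form lies outside $U$ exactly when its restriction lies outside $U|_{\ell_i=0}$. All factors of $A_iB_i$ lie inside $U|_{\ell_i=0}$. So, by (1), each of $A^*|_{\ell_i=0}$ and $B^*|_{\ell_i=0}$ is proportional to the product of the factors of $H_i$ outside $U|_{\ell_i=0}$.

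This holds for every $i\in[t]$, so $A^*\sim B^*$ by Lemma 4. Being coprime, $A^*$ and $B^*$ are constants. Thus all factors of $A'B'$ lie in $U$, and the second circuit has rank less than $R$, a contradiction. ∎

## 4 The interpolation algorithm

We now prove Theorem 1. We treat the two ranges of the rank separately, and then combine the algorithms.

### 4.1 The low rank case

Let $g=\mathrm{sim}(f)$, let $z$ be a new variable, and define

$$W=\{v\in\mathbb F^n:\ g(x+zv)=g(x)\text{ as polynomials in }x,z\}.$$

This is a linear subspace, and membership in it is an identity test. The algorithm greedily selects standard basis vectors that form a basis modulo $W$.

> **Algorithm 1: Circuits of low rank** (with a parameter $r\ge1$)
>
> 1. Compute $\mathrm{Lin}(f)$ and a black box for $g$, using Lemma 2. Set $J=\emptyset$.
> 2. For $j=1,\dots,n$, search exhaustively for a vector $u_j\in\mathbb F^n$, supported on $J$, with $e_j-u_j\in W$. If there is none, add $j$ to $J$ and set $u_j=e_j$. Give up if $|J|>r$.
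> 3. Interpolate the polynomial $Q$ obtained from $g$ by setting the variables outside $J$ to zero.
> 4. Output $\mathrm{Lin}(f)$, $Q$ and the forms $L_i=\sum_j (u_j)_i\,x_j$ for $i\in J$.

**Theorem 8.** *Algorithm 1 runs in time $(nd|\mathbb F|)^{O(r)}$. If Step 1 succeeds, then $|J|\le\mathrm{rank}(f)$ throughout, and any output satisfies $f=\mathrm{Lin}(f)\cdot Q\big((L_i)_{i\in J}\big)$.*

*Proof.* Take a circuit $f=G(A+B)$ of minimum rank. Since $G\mid\mathrm{Lin}(f)$, we have $g\mid A+B$. The common zeros $v\in\mathbb F^n$ of the degree-one parts of the factors of $AB$ form a subspace of codimension at most $\mathrm{rank}(f)$. For such $v$, the nonzero polynomial $(A+B)(x+zv)$ does not involve $z$, so neither does its divisor $g(x+zv)$. Thus $v\in W$, and $\mathrm{codim}\,W\le\mathrm{rank}(f)$. By construction the vectors $e_j$, $j\in J$, are independent modulo $W$, so $|J|\le\mathrm{rank}(f)$.

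Each $e_j-u_j$ lies in $W$, so subtracting $x_j(e_j-u_j)$ from the argument does not change $g$. Doing this for every $j$ gives

$$g(x)=g\Big(\sum_j x_ju_j\Big)=Q\big((L_i)_{i\in J}\big).$$

Step 2 makes at most $n|\mathbb F|^r$ identity tests, and Step 3 interpolates on a grid of at most $(d+1)^r$ points. ∎

### 4.2 The high rank case

Assume that $\mathrm{rank}(f)\ge R$. We first replace $f$ by $x_0^d\,f(x/x_0)$. This polynomial can be evaluated directly when $x_0\ne0$, and by interpolation in $x_0$ when $x_0=0$.

Homogenizing the factors and padding the gates with powers of $x_0$ turns a circuit for the old polynomial into a circuit for the new one. The rank does not decrease, and setting $x_0=1$ undoes the operation. Theorem 7 therefore shows that the original $f$ has exactly one circuit.

It remains to find the gates of a circuit $f=M_1+M_2=G(A+B)$ of rank at least $R$ whose factors are forms. We again write $n$ for the number of variables.

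#### 4.2.1 Step 1: Circuits in few variables

> **Algorithm 2: Circuits of high rank in $s$ variables**
>
> Interpolate the input polynomial $h$. For every $t$-tuple of independent forms over $\mathbb K$, do the following.
>
> 1. Run the procedure of Corollary 5 to obtain a product $M$. Skip the tuple if some step cannot be carried out.
> 2. If $h-M$ is a product of forms and the circuit $(h-M)+M$ has rank at least $R$, return this circuit.
>
> All factoring is done by trial division by the forms over $\mathbb K$.

**Lemma 9.** *Suppose that $h\in\mathbb K[x_1,\dots,x_s]$ has a circuit of rank at least $R$ whose factors are forms. Then Algorithm 2 returns this circuit, deterministically, in time $|\mathbb K|^{O(st)}$.*

*Proof.* One of the two coprime parts of the circuit has $t$ independent factors. By Corollary 5 this tuple yields a gate, so the algorithm returns some circuit. By Theorem 7 it is the right one. There are at most $|\mathbb K|^{st}$ tuples. Each takes time $|\mathbb K|^{O(s)}$, because there are at most $|\mathbb K|^s$ forms and at most $(d+1)^s\le|\mathbb K|^s$ monomials. ∎

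#### 4.2.2 Step 2: Lifting

We use Algorithm 2 to simulate a black box for each gate of $f$.

> **Algorithm 3: Circuits of high rank**
>
> 1. Choose a uniformly random linear map $\Phi:\mathbb K^R\to\mathbb K^n$. Run Algorithm 2 on $f(\Phi y)$, and call the resulting gates $P_1(y)$ and $P_2(y)$.
> 2. Define two black boxes as follows. On input $u\in\mathbb K^n$, run Algorithm 2 on $f(\Phi y+zu)$, a polynomial in the $R+1$ variables $y,z$. Box $i$ selects the gate that equals $P_i$ at $z=0$, and returns its value at $y=0$, $z=1$.
> 3. Apply Lemma 2 to both boxes, and output the sum of the two products obtained.

**Theorem 10.** *Algorithm 3 runs in time $(nd|\mathbb F|)^{O(Rt)}$, and outputs $M_1+M_2$ with probability $1-O(N^{-3})$.*

*Proof.* Fix $R$ independent factors of $AB$. Call $\Phi$ *good* if composing with $\Phi$ preserves the linear independence of

- each single factor of $M_1M_2$ (that is, the factor stays nonzero),
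- each pair of non-proportional factors of $M_1M_2$, and
- the $R$ chosen factors.

Composing $m\le R$ independent forms with $\Phi$ gives a uniformly random $m\times R$ coefficient matrix, whose leading $m\times m$ minor vanishes with probability at most $m/|\mathbb K|$. Since $R\le2d$, a union bound shows that $\Phi$ is good except with probability $O(d^2/|\mathbb K|)$.

Let $\Phi$ be good. Then $A(\Phi y)$ and $B(\Phi y)$ are coprime products, and $M_1(\Phi y)+M_2(\Phi y)$ is a circuit of rank at least $R$. By Lemma 9, after renumbering, $P_i=M_i(\Phi y)$. Also $P_1\ne P_2$, since the rank is positive.

For *every* $u$, the substitution $x=\Phi y+zu$ preserves the same independences, as one sees by setting $z=0$. So Algorithm 2 returns the gates $M_1(\Phi y+zu)$ and $M_2(\Phi y+zu)$. Box $i$ selects the $i$-th of them and returns $M_i(u)$.

The boxes therefore compute $M_1$ and $M_2$ exactly. These are products over $\mathbb F$, so Lemma 2 supplies their factors and the constants $\mathrm{sim}(M_i)$, except with probability $O(d^2/|\mathbb K|)=O(N^{-3})$. It makes $\mathrm{poly}(n,d,|\mathbb K|)$ queries to the boxes, and each costs $\mathrm{poly}(n)\cdot|\mathbb K|^{O(Rt)}$. ∎

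### 4.3 Completing the proof of Theorem 1

We do not know the rank, so we run both algorithms. Algorithm 1 is run with $r=R$, or with any desired constant multiple of $R$. Algorithm 3 is run on the homogenization of $f$, and is abandoned if a step fails or its time bound is exceeded. If it produces a circuit, we set $x_0=1$ and keep the result only if an identity test confirms that it computes $f$. We output each representation obtained.

With probability $1-O(N^{-3})$, everything that we output computes $f$, item 1 holds by Theorem 10, and item 2 holds by Theorem 8. The total time is $(nd|\mathbb F|)^{O(t^3)}$. ∎

## A Finding linear factors

*Proof of Lemma 2.* Choose $a,b\in\mathbb K^n$ at random, and do the following for each point $p$ of the line $a+\mathbb Kb$.

1. For each $i\in[n]$, search for $c_i\in\mathbb K$ such that $h\big(p+z(e_i-c_ib)\big)$ is the zero polynomial in $z$.
2. If all the $c_i$ exist and are not all zero, form the candidate $\sum_i c_i(x_i-p_i)$, and scale it so that its first nonzero coefficient is 1.
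3. Keep the candidate if it has coefficients in $\mathbb F$ and divides $h$. Divisibility is an identity test on a hyperplane. Report as its multiplicity the order of $h(p+zb)$ at $z=0$.

Only true factors are kept. Conversely, let $h=L^mh'$ with $m\ge1$ and $L\nmid h'$, and let $L^\circ$ be the degree-one part of $L$. Except with probability $1/|\mathbb K|$, we have $L^\circ(b)\ne0$. The line then meets the hyperplane $L=0$ in a single point $p$, which is uniformly distributed on that hyperplane. So $h'(p)\ne0$, except with probability $d/|\mathbb K|$. In that case

$$h(p+zv)=z^m\,L^\circ(v)^m\,h'(p+zv)$$

is zero exactly when $L^\circ(v)=0$, and otherwise has order $m$ at $z=0$. Hence $c_i=L^\circ(e_i)/L^\circ(b)$, the candidate at $p$ is proportional to $L$, and its multiplicity is reported correctly. No other point of the line yields $L$, since a candidate vanishes at its own point. A union bound over the at most $d$ factors gives the stated failure probability.

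Finally, to evaluate $\mathrm{sim}(h)$ at a point $u$, interpolate $h(u+zb)$, divide by $\mathrm{Lin}(h)(u+zb)$ and set $z=0$. The divisor is a nonzero polynomial in $z$, because $L^\circ(b)\neq0$ for every factor $L$. ∎

## B A logarithmic threshold

Theorem 7 also holds with $R=10t$. Section 4 then applies unchanged, and gives Theorem 1 with this threshold in time $(nd|\mathbb F|)^{O(t^2)}$. Uniqueness at rank $\Omega(\log d)$ can also be deduced from the rank bound of [SS11]. Here is a direct proof.

We may now assume that $A$ has $5t$ independent factors. As before, we are done if $t$ of them divide $A'$ or $t$ of them divide $B'$. Otherwise $3t$ of them, $\ell_1,\dots,\ell_{3t}$, divide neither. Define $U_1,\dots,U_{3t}$ as in the proof of Theorem 7. Each $U_i$ contains fewer than $2t$ of these forms, so some $\ell_j$ lies outside at least $t$ of the spaces $U_i$. We claim that

$$\ell_j\notin U_i\quad\Longrightarrow\quad U_i\subseteq U_j+\mathbb K\ell_i .$$

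Granting this, the sum $U$ of $t$ such spaces $U_i$ has dimension less than $3t$. The last two paragraphs of the proof of Theorem 7, applied to these $t$ indices, put all factors of $A'B'$ in $U$, a contradiction.

To prove the claim, let $\delta(L)$ be the multiplicity of the form $L$ in $A'$ minus its multiplicity in $B'$. For $L\not\sim\ell_i$, the corresponding difference after restricting to $\ell_i=0$ is $\delta_i(L)=\sum_{c\in\mathbb K}\delta(L+c\ell_i)$. By (1), $U_i$ is spanned by $\ell_i$ and the forms $L$ with $\delta_i(L)\ne0$. For such an $L$, the forms $L,\ell_i,\ell_j$ are independent, and $L+c\ell_j\notin U_i$ whenever $c\ne0$. Therefore

$$0\ne\delta_i(L)=\sum_{c\in\mathbb K}\delta_i(L+c\ell_j)=\sum_{c\in\mathbb K}\delta_j(L+c\ell_i),$$

where the last step exchanges the two summations. So $L+c\ell_i\in U_j$ for some $c$, which proves the claim. ∎
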